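# A Deterministic Online Self-Concordant Barrier for Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods, and the online learning algorithms derived from them, need a self-concordant barrier for the feasible set. Every convex body has one, but for a body given by an oracle, the known polynomial-time evaluation methods rely on random sampling. We show that memory can replace randomness. We give a deterministic algorithm that uses a membership oracle for a convex body $\mathcal C\subset\mathbb R^d$ lying between the balls of radii $1$ and $R$. It receives interior points one at a time and returns a value, a gradient and a Hessian for each. For every finite sequence of points, all the answers agree, to the requested precision, with a single $\nu$-self-concordant barrier for $\mathcal C$, where $\nu=d^{O(1)}$ depends on the dimension alone. The running time is polynomial in $d$, $\ln R$, the number of points, their bit length, and the logarithms of the inverse precision and of the inverse distance to the boundary. Thus deterministic barrier methods can be run, with polynomial overhead, on any such body. The barrier depends on the sequence of points, and the exponent in $\nu$ is large.

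## 1 Introduction

Let $\mathcal C\subset\mathbb R^d$ be a convex body. A self-concordant barrier for $\mathcal C$ is a convex function that blows up at the boundary and whose Hessian changes slowly. Given a barrier with parameter $\nu$, Newton's method minimizes a linear function over $\mathcal C$ in about $\sqrt\nu\ln(1/\varepsilon)$ steps [NN94], and online Newton steps remain feasible without projections [AHR12]. We want to supply such a barrier, deterministically and in polynomial time, when $\mathcal C$ is known only through a membership oracle.

This need appears in the work of Mhammedi and Gatmiry [MG23] on online exp-concave optimization. Their algorithm is built on the logarithmic barrier of the Euclidean ball. They observe that a barrier for a general set cannot simply be substituted, because such barriers are usually hard to compute, and they reduce to the ball instead. Subsequent work avoids barriers altogether [WZZ25].

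The same obstacle separates interior-point methods from the ellipsoid method, which needs only an oracle [GLS88]. Lee and Yue [LY21] describe the construction of efficiently computable barriers with near-optimal parameter as largely open. Badenbroek and de Klerk [BdK18] give the subtour elimination polytope as a set with easy membership and no known efficiently computable barrier. To our knowledge, no deterministic polynomial-time method was known for general bodies, for any polynomial parameter.

An algorithm never sees the whole barrier, however. It sees derivatives at finitely many points, and its analysis only requires that these come from *some* barrier. The barrier may therefore be constructed while the algorithm runs. The difficulty is that each answer is irrevocable. It must remain compatible with all future queries and with every body consistent with the oracle calls made so far.

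**Contributions.** Our main result (Theorem 13) is a deterministic algorithm that answers any finite sequence of barrier queries consistently with one $d^{O(1)}$-self-concordant barrier, assuming known inner and outer balls for $\mathcal C$. The parameter does not depend on the number of queries, on their distance to the boundary, or on the conditioning of $\mathcal C$. The total time is polynomial, with polylogarithmic dependence on the inverse precision. The number of membership calls per query does not grow with the number of past queries. Consequently, any deterministic algorithm that works with every barrier of this parameter can be run from a membership oracle (Corollary 14).

The construction has two steps, and both use memory.

1. We build a nonsmooth convex potential that captures the local geometry of $\mathcal C$ up to polynomial factors. The natural candidate is the negative log-volume of the largest inscribed ellipsoid with a given center, but an oracle only lets us test inscribed cross-polytopes. By recording earlier answers, we make this approximate test behave like a test for a convex family of ellipsoids that is *exactly* invariant under rotations.

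2. We smooth the potential near the query points. Each query creates at most one *landmark*, which carries a smooth convex patch. Patches are cut from a decreasing sequence of smooth models. Hence a new patch never rises above an old one near the old landmark, and a small penalty makes it irrelevant there. No error accumulates over time.

**Related Works.** The universal barrier [NN94] and the entropic barrier [BE15] have parameter at most $d$ [LY21, Che23]. They can be approximated by sampling, which gives randomized interior-point methods for general bodies [AH16, BdK18]. The value of the universal barrier is the logarithm of a volume, and volumes cannot be approximated well by deterministic polynomial-time oracle algorithms [BF87]. For a polytope with an explicit list of constraints, Lee and Sidford [LS19] compute a nearly optimal barrier related to John's ellipsoid. Potentials of this kind go back to [TKE88, Vai96].

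Several of our tools have precedents. Running the ellipsoid method with an approximate test is standard [GLS88, CV02]. Defining an object through answers that are kept consistent is the idea behind resisting oracles [NY83] and online data reconstruction [ACCL08]. Our landmarks use a proximal step [Mor65], and gluing convex patches with a regularized maximum follows [Ric68, Aza13]. The idea of creating a landmark only when the iterate has moved in a local norm is taken from [MG23]. The lower bounds for deterministic smoothing in [JKL+23, Kor26] concern preserving stationary points of nonconvex functions, and do not apply here.

**Outline.** Section 2 gives the definitions. Section 3 constructs the potential. Section 4 turns it into a barrier and proves the main theorem. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminaries

We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(s)$ for the ball of radius $s$ about the origin, and $\|\cdot\|_{\rm tr}$ for the sum of the singular values of a matrix. The polar of a set $\mathcal K$ is $\mathcal K^\circ$, and the convex conjugate of a function $u$ is $u^*$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

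**Definition 1 (Barrier).** A convex $C^3$ function $F$ on $\operatorname{int}\mathcal C$ is a *$\nu$-self-concordant barrier* if it tends to $+\infty$ at $\partial\mathcal C$ and, for all $x\in\operatorname{int}\mathcal C$ and $h\in\mathbb R^d$,
$$|\nabla^3F(x)[h,h,h]|\le2\big(\nabla^2F(x)[h,h]\big)^{3/2},\qquad \langle\nabla F(x),h\rangle^2\le\nu\,\nabla^2F(x)[h,h].$$

**Definition 2 (Membership Oracle).** Let $\mathcal K$ be a convex body containing a known ball. Given rational $u$ and $\delta\in(0,1)$, a *weak membership oracle* correctly asserts either that $u\in(1+\delta)\mathcal K$ or that $u\notin(1-\delta)\mathcal K$. The scaling is about the center of the ball.

A separation oracle or a Euclidean projection oracle provides such an oracle.

**Assumption 1.** The convex body $\mathcal C$ is given by a weak membership oracle, and $\mathcal B(1)\subseteq\mathcal C\subseteq\mathcal B(R)$ for a known integer $R\ge2$.

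**Definition 3 (Online Barrier Oracle).** A *query* is a pair $(x,L)$, where $x$ is a rational point of bit length at most $L$ with $x+\mathcal B(2^{-L})\subseteq\mathcal C$. An *online $\nu$-barrier oracle* answers queries one at a time, without knowing how many will come. For every finite sequence of queries, there must be one $\nu$-self-concordant barrier $F$ for $\mathcal C$ such that the answer to each query $(x,L)$ is entrywise within $2^{-L}$ of $(F(x),\nabla F(x),\nabla^2F(x))$.

For a deterministic oracle, this definition covers queries chosen adaptively from earlier answers.

We use the following form of the ellipsoid method.

**Lemma 4 ([GLS88, Section 4.3]).** Let $\mathcal K$ be a convex body with a weak membership oracle and known inner and outer balls. Let $\varphi$ be a Lipschitz convex function on $\mathcal K$ that can be evaluated to any precision. A deterministic algorithm finds a rational point of $\mathcal K$ at which $\varphi$ is within $\delta$ of its minimum. Its running time and number of oracle calls are polynomial in the dimension and in the bit lengths of $\delta$, the two balls and the Lipschitz constant.

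We also need a smooth maximum that ignores small entries exactly. Fix an integer $m\ge4$. For $w\in(0,1]$, let $\operatorname{smax}_w(a_1,\dots,a_k)$ be the unique $\mu$ such that
$$\sum_{i=1}^k\Big(1+\frac{a_i-\mu}{w}\Big)_+^m=1. \tag{1}$$
Entry $i$ is *active* if $a_i>\mu-w$. The next lemma is proved in Appendix A.

**Lemma 5 (Soft maximum).**

(a) We have $\max_ia_i\le\operatorname{smax}_w(a)<\max_ia_i+w$. Adding a constant to all entries adds it to the result. Appending an entry never decreases the result, and leaves it unchanged if the new entry is at most $\max_ia_i-w$.

(b) The function $\operatorname{smax}_w$ is convex and $C^3$. Its gradient is a probability vector supported on the active entries.

(c) Let the entries be $C^3$ functions. Suppose that at a point $y$ at most $e^m$ of them are active, and that the first three derivatives of the active ones are bounded by $\Lambda\ge1$ in some norm. Then the first three derivatives of their soft maximum at $y$ are $O(\Lambda^3m^2/w^2)$ in that norm. Its Hessian dominates a convex combination of the Hessians of the active entries.

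## 3 A Convex Potential from Inscribed Ellipsoids

In this section we construct a convex function whose linear approximations are accurate only where the local shape of $\mathcal C$ is roughly constant. A pair $Z=(y,E)\in\mathbb R^d\times\mathbb R^{d\times d}$ represents the ellipsoid $y+E\mathcal B(1)$. Define
$$\mathcal T(\lambda)=\{(y,E):y+\lambda E\mathcal B(1)\subseteq\mathcal C\},\qquad \mathcal P=\{(y,E):y\pm dEe_k\in\mathcal C\text{ for }k=1,\dots,d\}.$$
These sets are compact and convex. The convex hull of the points $\pm de_k$ contains $\mathcal B(1)$, so
$$\mathcal T(d)\subseteq\mathcal P\subseteq\mathcal T(1).$$
The set $\mathcal T(d)$ contains the ball of radius $1/(2d)$, and $\mathcal T(1)$ lies in the ball of radius $dR$.

Call a set *invariant* if it is preserved by $(y,E)\mapsto(y,EO)$ for every orthogonal matrix $O$. The sets $\mathcal T(\lambda)$ are invariant, but we have no efficient test for them. The set $\mathcal P$ can be tested with $2d$ calls to the oracle of $\mathcal C$, but it need not be invariant. We need both properties.

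### 3.1 Enforcing Invariance with Memory

For $W=(g,Y)$ and $Z=(y,E)$, let
$$[W,Z]=\max_{O\text{ orthogonal}}\langle W,(y,EO)\rangle=\langle g,y\rangle+\|Y^\top E\|_{\rm tr}.$$
This quantity can be computed to any precision in polynomial time. Algorithm 1 stores the pairs it has accepted and the constraints it has used to reject. It checks each new decision against all rotations of the earlier ones.

> **Algorithm 1: Invariant membership test.**
>
> *Memory:* lists $\mathcal A$ and $\mathcal Y$, initially empty. *Input:* rational $Z$ and $\delta\in(0,1)$.
>
> 1. If $\mathcal Y$ is nonempty, estimate $\max_{W\in\mathcal Y}[W,Z]$ to within $\delta/4$. If the estimate is at least $1-\delta/2$, **reject** and stop.
> 2. Let $\mathcal D=\{W\in\mathcal P^\circ:[W,Z']\le1\text{ for all }Z'\in\mathcal A\}$. Find a rational $W\in\mathcal D$ that maximizes $\langle W,Z\rangle$ to within $\delta$.
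> 3. If $\langle W,Z\rangle>1-\delta$, add $W$ to $\mathcal Y$ and **reject**. Otherwise add $Z$ to $\mathcal A$ and **accept**.

**Lemma 6 (Consistency).** Suppose Assumption 1 holds. For every finite or infinite sequence of inputs to Algorithm 1, there is a compact, convex, invariant set $\mathcal M$ with $\mathcal T(d)\subseteq\mathcal M\subseteq\mathcal T(1)$ for which all the answers are valid weak membership answers. Each call takes time polynomial in $d$, $\ln R$, and the sizes of the input and the lists. The number of calls to the oracle of $\mathcal C$, and the size of the new list element, are polynomial in $d$, $\ln R$ and the size of the input alone.

**Proof.** We show that the following holds at all times:
$$\mathcal A\subseteq\mathcal T(1),\qquad [W,Z]\le1\quad\text{for all }W\in\mathcal Y,\ Z\in\mathcal A\cup\mathcal T(d). \tag{2}$$
Suppose (2) holds before a call. Since $\mathcal T(1)$ is invariant and contains $\mathcal P$ and $\mathcal A$, we have $\mathcal T(1)^\circ\subseteq\mathcal D\subseteq\mathcal T(d)^\circ$.

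If $W$ is added to $\mathcal Y$, then (2) persists, by the definition of $\mathcal D$ and the invariance of $\mathcal T(d)$. If $Z$ is added to $\mathcal A$, then $\max_{W\in\mathcal D}\langle W,Z\rangle\le1$, so $Z\in\mathcal D^\circ\subseteq\mathcal T(1)$. Also $[W,Z]\le1$ for all $W\in\mathcal Y$, since Line 1 did not reject. This proves (2).

Now set
$$\mathcal M=\{Z\in\mathcal T(1):[W,Z]\le1\text{ for every }W\text{ ever added to }\mathcal Y\}.$$
This set is compact, convex and invariant. By (2), it contains $\mathcal T(d)$ and every accepted input. A rejected input has $[W,Z]>1-\delta$ for some $W\in\mathcal Y$, so it lies outside $(1-\delta)\mathcal M$.

Line 2 is an application of Lemma 4 to $\mathcal D$, which has known inner and outer balls. A weak membership test for $\mathcal D$ requires one linear optimization over $\mathcal P$, again by Lemma 4, and one trace norm for each element of $\mathcal A$. Only the trace norms involve the lists. This gives the complexity claims. ∎

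We may therefore run any deterministic oracle algorithm on top of Algorithm 1 as though $\mathcal M$ had been fixed in advance. Its time bound holds because the answers at every moment are valid for some such set. Its output is correct for the final $\mathcal M$ because all the answers it received are valid for that set.

### 3.2 The Potential

Let $\mathcal M$ be as in Lemma 6. For $x\in\operatorname{int}\mathcal C$, define
$$f(x)=\min\{-\ln|\det E|:(x,E)\in\mathcal M\}. \tag{3}$$
By invariance and the polar decomposition, we may restrict to positive definite $E$. Hence $f$ is convex, and there is a unique positive definite minimizer $E_x$. Since $x+E_x\mathcal B(1)\subseteq\mathcal C$, the function $f$ tends to $+\infty$ at $\partial\mathcal C$.

Define the local norm, its dual norm, and the gap of $f$ above its supporting plane of slope $g$:
$$|h|_x=\|E_x^{-1}h\|,\qquad |g|_x^*=\|E_xg\|,\qquad B_g(y)=f(y)+f^*(g)-\langle g,y\rangle\ge0.$$
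Every $g\in\mathbb R^d$ is a subgradient of $f$ at some interior point $z$. For that point, $B_g(y)=f(y)-f(z)-\langle g,y-z\rangle$.

**Lemma 7 (Localization).** Let $y,z\in\operatorname{int}\mathcal C$, $g\in\partial f(z)$ and $B=B_g(y)$.

(a) Every singular value $s$ of $E_z^{-1}E_y$ satisfies $|\sqrt s-1|\le\sqrt B$ and $s\ge e^{-1-B}$.

(b) $|y-z|_z\le3d^2+2dB$.

(c) $|g|_z^*\le d$. If $|y-z|_z\le1/2$, then $B\le3d\,|y-z|_z$.

(d) If $z+\mathcal B(\sigma)\subseteq\mathcal C$, then $(\sigma/d^2)I\preceq E_z\preceq RI$.

The proof is in Appendix B. Part (a) is the reason for insisting on invariance. Wherever a supporting plane is within a constant of $f$, the local norms agree up to a constant factor in every direction. An estimate of the log-volume with additive error of order $d\ln d$ would not give this, since it allows one axis to be wrong by an exponential factor.

## 4 From the Potential to a Barrier

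The function $f$ need not be differentiable. We now replace it by a smooth function within a constant of it, fixing the new function near each query when that query arrives. We use the parameters
$$\theta=c_0d^{-17},\qquad r=\theta^2,\qquad \rho=\frac1{16d^2},\qquad m=\big\lceil d\ln(2\cdot10^6d^2/r)\big\rceil,$$
where $c_0>0$ is a sufficiently small rational absolute constant. Two further parameters, $\eta=d^{-O(1)}\le1/4$ and $M=d^{O(1)}$, are fixed in the proof of Theorem 13.

We call a function *tame at $y$* if it is $C^3$ near $y$ and its first three derivatives at $y$ are bounded by $d^{O(1)}$ in the norm $|\cdot|_y$.

### 4.1 Landmarks, Patches and Penalties

Let $q(v)=\sqrt{1+\|v\|^2}$. Landmark $j$ is a point $x_j$, stored with a rational invertible matrix $A_j$, rational vectors $p_j\in\operatorname{int}\mathcal C$ and $g_j$, and a rational number $a_j$. We write
$$|h|_j=\|A_j^{-1}h\|,\qquad |g|_j^*=\|A_j^\top g\|,\qquad B_j=B_{g_j},$$
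$$\phi_j(g)=\langle g,p_j\rangle-a_j+\theta\,q(A_j^\top g).$$
The graph of $\phi_j^*$ is the lower half of a small ellipsoid centered at $(p_j,a_j)$. We require the following conditions.

- **(L1)** The norms $|\cdot|_j$ and $|\cdot|_{x_j}$ agree within a factor $1+\theta$.
- **(L2)** $|g_j|_j^*\le3d$ and $|\nabla\phi_j(g_j)-x_j|_j\le r$.
- **(L3)** $|a_j-f(p_j)|\le r$ and $B_j(p_j)\le r$.

Thus $p_j$ is an approximate proximal point of $x_j$, and $g_j$ is an approximate subgradient there.

**Lemma 8.** Given a query $(x_j,L)$, data satisfying (L1)–(L3) can be computed with $\operatorname{poly}(d,\ln R,L)$ bit operations and calls to Algorithm 1.

The first $j$ landmarks define the convex function
$$u_j(g)=\operatorname{smax}_r\big(\phi_1(g),\dots,\phi_j(g)\big).$$
Its conjugate $u_j^*$ is our model of $f$. The models decrease with $j$, by Lemma 5(a). Away from the landmarks a model can be far too large, so we keep only its supporting planes with slope near $g_j$. Let
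$$G_j=\{g:|g-g_j|_j^*<\rho\},\qquad \beta(\tau)=\frac{(\tau-1/4)_+^4}{1-\tau},\qquad \beta_j(g)=\beta\Big(\big(|g-g_j|_j^*/\rho\big)^2\Big).$$
The *patch* of landmark $j$ is
$$c_j(y)=\max_{g\in G_j}\big\{\langle g,y\rangle-u_j(g)-\beta_j(g)\big\}. \tag{4}$$

**Lemma 9 (Patches).** Each $c_j$ is convex and $C^3$ on $\mathbb R^d$. For every $y\in\operatorname{int}\mathcal C$:

(a) If $|y-x_j|_j\le4r$, then $c_j(y)\ge f(y)-1$, and $c_j(y)\ge c_l(y)$ for all $l>j$.

(b) $c_j(y)\le f(y)+1-\frac34B_j(y)$.

(c) If $B_j(y)\le3$, then $c_j$ is tame at $y$ and $\nabla^2c_j(y)[h,h]\ge d^{-O(1)}|h|_y^2$ for all $h$.

(d) At most $e^m$ landmarks satisfy $B_j(y)\le3$.

By part (a), a later patch can at most tie with patch $j$ near $x_j$. We break ties with a penalty. Fix a $C^3$ piecewise polynomial $\chi:\mathbb R\to[0,1]$, with rational coefficients, that equals $0$ on $(-\infty,-15]$ and $1$ on $[-4,\infty)$. Set $\pi_1=0$ and, for $j>1$,
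$$\pi_j(y)=\chi\Big(\operatorname{smax}_1\big(-|y-x_i|_i^2/r^2:\ i<j\big)\Big).$$

**Lemma 10 (Penalties).** We have $\pi_j(y)=1$ if $|y-x_i|_i\le2r$ for some $i<j$, and $\pi_j(y)=0$ if $|y-x_i|_i\ge4r$ for all $i<j$. Each $\pi_j$ is tame at every $y\in\operatorname{int}\mathcal C$.

Lemmas 8–10 are proved in Appendix C. Finally, we glue the penalized patches:
$$\Phi_n(y)=\operatorname{smax}_\eta\big(c_j(y)-\eta\,\pi_j(y):\ j\le n\big). \tag{5}$$

> **Algorithm 2: Online barrier oracle.**
>
> *Memory:* landmarks $1,\dots,n$ (initially $n=0$) and one running copy of Algorithm 1. *Input:* a query $(x,L)$.
>
> 1. If $|x-x_j|_j>r$ for all $j\le n$, increase $n$ by one, set $x_n=x$, and compute $(A_n,p_n,g_n,a_n)$ by Lemma 8.
> 2. Return the value, gradient and Hessian of $M\Phi_n$ at $x$, to within $2^{-L}$.

### 4.2 Barrier Guarantee

The next lemma shows that an answer is never contradicted later. It gives exact equality, which is why the number of queries does not affect the barrier parameter.

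**Lemma 11 (Stability).** If $|y-x_k|_k<2r$, then $\Phi_n(y)=\Phi_k(y)\ge f(y)-1$ for all $n\ge k$.

**Proof.** Let $i\le k$ be the least index with $|y-x_i|_i<4r$. By Lemma 10, $\pi_i(y)=0$. So entry $i$ of (5) equals $c_i(y)$, which is at least $f(y)-1$ by Lemma 9(a).

For $j>k$, Lemma 10 gives $\pi_j(y)=1$, and Lemma 9(a) gives $c_j(y)\le c_i(y)$. Entry $j$ is therefore at least $\eta$ below entry $i$. By Lemma 5(a), appending it changes nothing. ∎

**Lemma 12.** Line 2 of Algorithm 2 needs no oracle calls and takes $\operatorname{poly}(d,n,\ln R,\bar L)$ time, where $\bar L$ is the largest $L$ among the queries so far.

The proof is in Appendix C.5. We can now state the main result.

**Theorem 13.** There is a function $\nu(d)=d^{O(1)}$ such that, under Assumption 1, Algorithm 2 is a deterministic online $\nu(d)$-barrier oracle for $\mathcal C$. It answers the $t$-th query $(x,L)$ with $\operatorname{poly}(d,\ln R,L)$ calls to the membership oracle and in $\operatorname{poly}(d,t,\ln R,\bar L)$ time, where $\bar L$ is the largest $L$ among the first $t$ queries.

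**Proof.** The complexity bounds follow from Lemmas 6, 8 and 12. Fix a finite sequence of queries. For the analysis only, continue it with an enumeration of all rational points of $\operatorname{int}\mathcal C$. Let $\mathcal M$, $f$ and the landmarks be those of this infinite run. The answers to the original queries are unaffected.

*The limit function.* The open sets $V_k=\{y:|y-x_k|_k<2r\}$ lie in $\operatorname{int}\mathcal C$ by (L1). We claim that they cover it. Given an interior point $y$, Lemma 7(d) provides a rational interior point $x$ with $|y-x|_x<r/2$. Once $x$ has been queried, some landmark satisfies $|x-x_k|_k\le r$. Lemma 15(a) in the appendix gives $|\cdot|_k\le2|\cdot|_x$, so $y\in V_k$.

By Lemma 11, the limit $\Phi=\lim_n\Phi_n$ exists on $\operatorname{int}\mathcal C$ and equals $\Phi_k$ on $V_k$. So $\Phi$ is $C^3$. It satisfies $\Phi\ge f-1$, and hence tends to $+\infty$ at the boundary. When Line 2 is executed, the query lies in some $V_k$ with $k\le n$, and $\Phi_n=\Phi$ on that open set. All answers therefore approximate the value and derivatives of $F=M\Phi$, as required.

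*Derivative bounds.* Fix $y\in V_k$, and let $j$ be active in $\Phi_k(y)$. Then
$$c_j(y)>\Phi_k(y)-\eta\ge f(y)-\tfrac54,$$
so $B_j(y)\le3$ by Lemma 9(b). By Lemma 9(d), at most $e^m$ entries are active.

By Lemmas 9(c) and 10, there is an absolute integer $C$ such that, for each active $j$, the first three derivatives of $c_j$ and $\pi_j$ are at most $d^C$ in the norm $|\cdot|_y$, and $\nabla^2c_j(y)[h,h]\ge d^{-C}|h|_y^2$. Neither $c_j$ nor $\pi_j$ depends on $\eta$, so we may set $\eta=d^{-2C}/4$. Every active entry then has Hessian at least $\frac34d^{-C}|h|_y^2$.

Lemma 5(c) now gives an integer $\Lambda=d^{O(1)}$, depending only on $d$, such that
$$\nabla^2\Phi(y)[h,h]\ge\frac{|h|_y^2}{\Lambda},\qquad |\langle\nabla\Phi(y),h\rangle|\le\Lambda|h|_y,\qquad |\nabla^3\Phi(y)[h,h,h]|\le\Lambda|h|_y^3.$$
In particular, $\Phi$ is convex.

*Scaling.* Set $M=\Lambda^5$ and $H=\nabla^2F(y)[h,h]$. Then $|h|_y^2\le H/\Lambda^4$, and so
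$$|\nabla^3F(y)[h,h,h]|\le\Lambda^6|h|_y^3\le H^{3/2},\qquad \langle\nabla F(y),h\rangle^2\le\Lambda^{12}|h|_y^2\le\Lambda^8H.$$
Thus $F$ is a $\nu$-self-concordant barrier with $\nu=\Lambda^8$. ∎

### 4.3 Application to Barrier Methods

**Corollary 14.** Suppose Assumption 1 holds. Consider a deterministic algorithm that makes at most $T$ queries in the sense of Definition 3, each with $L\le\bar L$. Suppose it satisfies some guarantee whenever its queries are answered, to the requested precision, by a $\nu(d)$-self-concordant barrier for $\mathcal C$. Then it satisfies the same guarantee when its queries are answered by Algorithm 2. The additional running time is $\operatorname{poly}(d,T,\ln R,\bar L)$.

**Proof.** By Theorem 13, each initial part of the run is also a run against one fixed barrier. By induction, every query is therefore legal, and the complete run is a run against one fixed barrier. ∎

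**Implications.** The path-following method of [NN94] minimizes a unit linear objective to accuracy $\varepsilon$ in $O(\sqrt\nu\ln(\nu R/\varepsilon))$ Newton steps, using any barrier. With Algorithm 2 it becomes a deterministic polynomial-time interior-point method for every body satisfying Assumption 1. This includes polytopes with exponentially many facets and an efficient membership test, such as the subtour elimination polytope, after passing to the affine hull and rescaling about an interior point.

Deterministic barrier-regularized online algorithms, such as the full-information method of [AHR12], can be run in the same way, with $\nu(d)$ in their regret bounds. This removes, at the level of polynomial time, the computability obstacle raised in [MG23].

The corollary also transfers lower bounds in the opposite direction. For example, by [BF87], no deterministic algorithm can estimate volume within a factor $2^d$ from polynomially many polynomial-size queries to an arbitrary $\nu(d)$-self-concordant barrier.

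## 5 Discussion

We have shown that a membership oracle can be converted deterministically into a self-concordant barrier oracle, provided the conversion remembers its answers. The result has three limitations.

First, the barrier depends on the queries, so two separate runs may use different barriers. This is harmless for deterministic algorithms. It can matter for a randomized algorithm whose analysis assumes that the barrier is independent of its coins.

Second, the cost of a query grows polynomially with the number of earlier queries. We do not obtain the $\widetilde O(d^2)$ cost per round that [MG23] achieve on the ball, and we do not improve on the running time of cutting-plane methods.

Third, the exponent in $\nu(d)$ is very large, and we have not tried to optimize it. Finding the best deterministic parameter is a natural next question. At its minimizer, a $\nu$-self-concordant barrier provides an ellipsoid that approximates the body within a factor $O(\nu)$ [NN94]. A parameter of $\widetilde O(d)$ would therefore also improve on the deterministic rounding ratio $O(d^{3/2})$ of [GLS88].

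# Appendices

## A Proof of Lemma 5

The left side of (1) is continuous in $\mu$ and strictly decreasing while it is positive. It is at least $1$ at $\mu=\max_ia_i$, and it vanishes at $\mu=\max_ia_i+w$. This gives existence, uniqueness and part (a).

The epigraph of $\operatorname{smax}_w$ is the set of $(a,\mu)$ where the left side of (1) is at most $1$, and this set is convex. The implicit function theorem shows that $\operatorname{smax}_w$ is $C^3$.

Let $b_i=(1+(a_i-\mu)/w)_+\in[0,1]$ and $S_\ell=\sum_ib_i^{m-\ell}$. Then $S_1\ge S_0=1$. If $N$ entries are active, Hölder's inequality gives $S_\ell\le N^{\ell/m}$ for $\ell\le3$. Differentiating (1) along a direction $v$ gives
$$S_1\mu'=\sum_ib_i^{m-1}v_i,\qquad S_1\mu''=\frac{m-1}{w}\sum_ib_i^{m-2}(v_i-\mu')^2,$$
$$S_1\mu'''=\frac{(m-1)(m-2)}{w^2}\sum_ib_i^{m-3}(v_i-\mu')^3-\frac{3(m-1)}{w}\,\mu''\sum_ib_i^{m-2}(v_i-\mu').$$
The first identity completes the proof of (b).

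If $N\le e^m$ and $|v_i|\le1$ on the active entries, then $\mu''=O(m/w)$ and $\mu'''=O(m^2/w^2)$. Polarization and the chain rule give the derivative bounds in (c). The Hessian of the composition is $\sum_i(b_i^{m-1}/S_1)\nabla^2a_i$ plus a term that is positive semidefinite because $\operatorname{smax}_w$ is convex. ∎

## B Proof of Lemma 7

We first show that
$$\|E_z^{-1}E\|_{\rm tr}\le d-\langle g,y'-z\rangle\qquad\text{for all }(y',E)\in\mathcal M. \tag{6}$$
Choose an orthogonal $O$ such that $S=E_z^{-1}EO$ is positive semidefinite. By invariance and convexity, for $\tau\in(0,1)$ the set $\mathcal M$ contains
$$\big(z+\tau(y'-z),\ E_z((1-\tau)I+\tau S)\big).$$
Hence
$$f(z)+\tau\langle g,y'-z\rangle\le f(z+\tau(y'-z))\le f(z)-\ln\det\big((1-\tau)I+\tau S\big). \tag{7}$$
Subtracting $f(z)$, dividing by $\tau$ and letting $\tau\to0$ gives (6).

**(a)** Let $s_1,\dots,s_d$ be the singular values of $E_z^{-1}E_y$, and let $\xi=d-\langle g,y-z\rangle$. By (6), $\sum_ks_k\le\xi$. Therefore
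$$B=\xi-d-\sum_k\ln s_k\ge\sum_k(s_k-1-\ln s_k).$$
Each summand is at least $(\sqrt{s_k}-1)^2\ge0$, because $\ln s\le2(\sqrt s-1)$. Each is also at least $-1-\ln s_k$. Both claims follow.

**(b)** Since $\ln s\le s/2+\ln2-1$, the same identity gives $B\ge\xi/2-d\ln2$. So $\xi\le2B+2d$. The pair
$$y'=\frac{y+z}2,\qquad E=\frac{(y-z)e_1^\top}{2d}$$
lies in $\mathcal T(d)\subseteq\mathcal M$, because $y'+dE\mathcal B(1)$ is the segment from $z$ to $y$. By (6), $|y-z|_z/(2d)\le(d+\xi)/2$. This proves (b).

**(c)** For $y'\in\mathcal C$ we have $(y',0)\in\mathcal M$, so $\langle g,y'-z\rangle\le d$ by (6). Taking $y'$ in $z+E_z\mathcal B(1)$ gives $|g|_z^*\le d$.

Let $\tau=|y-z|_z\in(0,1/2]$. Then $y=z+\tau(y'-z)$ for some $y'\in\mathcal C$. Inequality (7) with $S=0$ gives $f(y)\le f(z)-d\ln(1-\tau)\le f(z)+2d\tau$. Together with $|\langle g,y-z\rangle|\le d\tau$, this gives $B\le3d\tau$.

**(d)** Applying (6) to $(z,\sigma I/d)\in\mathcal T(d)$ gives $\operatorname{tr}E_z^{-1}\le d^2/\sigma$. The upper bound follows from $z+E_z\mathcal B(1)\subseteq\mathcal B(R)$. ∎

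## C Proofs of Section 4

### C.1 Helper Lemmas

Since $\nabla\phi_j(g)=p_j+\theta A_j\nabla q(A_j^\top g)$ and $\|\nabla q\|\le1$, condition (L2) implies $|p_j-x_j|_j\le2\theta$.

**Lemma 15.** There is $\gamma=O(\sqrt{d\theta})$, with $\theta\le\gamma\le0.01$, such that the following hold for every landmark $j$.

(a) If $|y-x_j|_j\le2\theta$, then $y\in\operatorname{int}\mathcal C$, the norms $|\cdot|_y$ and $|\cdot|_j$ agree within a factor $1+\gamma$, and $|f(y)-f(x_j)|\le12d\theta$.

(b) For $y\in\operatorname{int}\mathcal C$, $B=B_j(y)$ and all $h$,
$$e^{-2-B}|h|_y\le|h|_j\le(1+\gamma)(1+\sqrt B)^2|h|_y,\qquad |y-p_j|_j\le8d^2+3dB.$$

**Proof.** (a) By (L1), $|y-x_j|_{x_j}\le3\theta$, so $y$ is interior. For $g\in\partial f(x_j)$, Lemma 7(c) gives $B_g(y)\le9d\theta$ and $|\langle g,y-x_j\rangle|\le3d\theta$. This bounds $|f(y)-f(x_j)|$. Lemma 7(a) and (L1) give the comparison of the norms.

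(b) Choose $z$ with $g_j\in\partial f(z)$. By (L3) and Lemma 7(a), the norms $|\cdot|_z$ and $|\cdot|_{p_j}$ agree within a factor $1+O(\theta)$. Apply part (a) to $p_j$. After increasing $\gamma$ by a constant factor, $|\cdot|_z$ and $|\cdot|_j$ agree within $1+\gamma$. The first claim now follows from Lemma 7(a). Applying Lemma 7(b) to both $y$ and $p_j$ gives
$$|y-p_j|_j\le(1+\gamma)(6d^2+2dB+2dr)\le8d^2+3dB.\qquad∎$$

Say that landmark $i$ is *near* $y\in\operatorname{int}\mathcal C$ if $|\cdot|_i$ and $|\cdot|_y$ agree within a factor $200$ and $|x_i-y|_y\le4000d^2$.

**Lemma 16.** At most $e^m$ landmarks are near any given point. Moreover:

(a) If $B_i(y)\le3$ or $|y-x_i|_i\le4r$, then $i$ is near $y$.

(b) If $B_j(p_i)\le2$, then $i$ is near $x_j$.

**Proof.** Line 1 of Algorithm 2 ensures $|x_l-x_i|_i>r$ for $i<l$. So the landmarks near $y$ are $r/200$-separated in $|\cdot|_y$ and lie in a ball of radius $4000d^2$. Comparing volumes, there are at most $(1+1.6\cdot10^6d^2/r)^d\le e^m$ of them.

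If $B_i(y)\le3$, Lemma 15(b) shows that the norms agree within $e^5<150$, and that $|y-x_i|_i\le8d^2+9d+2\theta\le13d^2$. If $|y-x_i|_i\le4r$, Lemma 15(a) applies. This proves (a).

If $B_j(p_i)\le2$, then $|\cdot|_j$ and $|\cdot|_{p_i}$ agree within $e^4<55$, and $|p_i-p_j|_j\le11d^2$. The norms $|\cdot|_{p_i}$ and $|\cdot|_i$ agree within $1+\gamma$, as do $|\cdot|_j$ and $|\cdot|_{x_j}$. Since $|p_i-x_i|_i$ and $|p_j-x_j|_j$ are at most $2\theta$, part (b) follows. ∎

### C.2 Proof of Lemma 8

Write $x=x_j$ and $\sigma=2^{-L}$. By Lemma 7(d), $E_x$ minimizes $-\ln\det E$ over the symmetric matrices satisfying $E\succeq\sigma I/(2d^2)$ and $(x,E)\in\mathcal M$. This set contains the ball of radius $\sigma/(4d)$ about $\sigma I/(2d)$. The point $(x,\sigma I/(2d))$ is at distance $\Omega(\sigma/d)$ from $\partial\mathcal M$, so the weak membership oracle for $\mathcal M$ gives one for this set.

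On this set the objective is $R^{-2}$-strongly convex and has Lipschitz constant $d^{O(1)}/\sigma$. By Lemma 4, we can compute $f(x)$ and $E_x$ to any polynomial number of bits. This gives a rational matrix $A=A_j$ satisfying (L1).

Next, minimize the $\theta$-strongly convex function
$$v\mapsto f(x-\theta Av)-\theta\sqrt{1-\|v\|^2}$$
over $\mathcal B(1)$. The points $x-\theta Av$ lie in $x+\frac12(\mathcal C-x)$, and hence at distance at least $\sigma/2$ from $\partial\mathcal C$. So $f$ can be evaluated there as above. It is Lipschitz there by Lemma 7(c,d).

The derivative of the square root blows up on the unit sphere, so the minimizer $v$ is interior. Put $p=x-\theta Av$. The optimality condition provides $g\in\partial f(p)$ with
$$A^\top g=\frac{v}{\sqrt{1-\|v\|^2}},\qquad\text{equivalently}\qquad v=\nabla q(A^\top g).$$
Thus $p+\theta A\nabla q(A^\top g)=x$ and $B_g(p)=0$. Lemma 7(c) and Lemma 15(a), whose proof uses only (L1), give $\|A^\top g\|\le2d$. In particular, $1-\|v\|^2\ge1/(5d^2)$.

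The exact data $(p,g,f(p))$ therefore satisfy (L2) and (L3) with zero error and with $2d$ in place of $3d$. Apply Lemma 4 on the ball $\|v\|^2\le1-1/(10d^2)$. By strong convexity we obtain $v$, and hence $p$, $g$ and $f(p)$, to any polynomial number of bits.

Near the exact data, the quantities in (L2) and (L3) are Lipschitz with constant $2^{\operatorname{poly}(d,\ln R,L)}$. For $B_g(p)$, this uses that $f^*$ is $R$-Lipschitz. Rational approximations of polynomial length therefore satisfy both conditions. ∎

### C.3 Proof of Lemma 9

On the bounded open set $G_j$, the function $u_j+\beta_j$ is $C^3$, has positive definite Hessian, and tends to $+\infty$ at the boundary. Its gradient is therefore a $C^2$ diffeomorphism onto $\mathbb R^d$, and its conjugate $c_j$ is convex and $C^3$. Part (d) follows from Lemma 16.

We will use that $\nabla^2q(v)\succeq q(v)^{-3}I$, that the first three derivatives of $q$ are $O(1)$, and that $q(A_j^\top g)\le5d$ on $G_j$.

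**Comparing two landmarks.** Let $i$ be any landmark and let $g\in G_j$. Put $B=B_j(p_i)$ and $\Delta=|g-g_j|_j^*$. We claim that
$$\phi_i(g)-\phi_j(g)\le-\tfrac34B+\Delta(8d^2+3dB)+O\big((d\theta)^{3/2}\big). \tag{8}$$
By (L3),
$$\langle g_j,p_i-p_j\rangle-a_i+a_j\le-B_j(p_i)+B_j(p_j)+2r\le-B+3r.$$
By Lemma 15(b),
$$\langle g-g_j,p_i-p_j\rangle\le\Delta(8d^2+3dB).$$
The dual forms of the norm comparisons in Lemma 15 give
$$|g|_i^*\le(1+\gamma)|g|_{p_i}^*\le(1+\gamma)^2(1+\sqrt B)^2|g|_j^*.$$
Since $q(\kappa v)\le\kappa q(v)$ for $\kappa\ge1$, it follows that
$$\theta\big(q(A_i^\top g)-q(A_j^\top g)\big)\le5d\theta\,(3\gamma+4\sqrt B+2B)\le\frac B4+O\big((d\theta)^{3/2}\big).$$
The last step uses $20d\theta\sqrt B\le B/8+800d^2\theta^2$ and $10d\theta\le1/8$. Adding the three bounds proves (8).

**Proof of (a).** Let $|y-x_j|_j\le4r$. Put
$$\psi(g)=u_j(g)-\langle g,y\rangle,\qquad \psi_0=\phi_j(g_j)-\langle g_j,y\rangle.$$
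By (8) with $\Delta=0$ and Lemma 5(a),
$$\psi(g_j)\le\psi_0+O\big((d\theta)^{3/2}\big)=\psi_0+O(\sqrt{c_0})\,\theta/d^7.$$

On $G_j$, the function $\phi_j$ is $\theta/(5d)^3$-strongly convex in the norm $|\cdot|_j^*$. By (L2), $|\nabla\phi_j(g_j)-y|_j\le5r$. Since $u_j\ge\phi_j$, every $g$ with $|g-g_j|_j^*=\rho/2$ satisfies
$$\psi(g)\ge\psi_0-\frac{5r\rho}2+\frac{\theta\rho^2}{1000d^3}=\psi_0+\Omega(\theta/d^7).$$

For small enough $c_0$, the convex function $\psi$ is larger on this sphere than at its center. Its global minimum is therefore attained inside the sphere, where $\beta_j=0$. Hence $c_j(y)=u_j^*(y)$. For $l>j$ we have $u_l\ge u_j$ and $\beta_l\ge0$, so
$$c_l(y)\le u_l^*(y)\le u_j^*(y)=c_j(y).$$
Finally, (L2), (L3) and Lemma 15(a) give
$$c_j(y)\ge-\psi(g_j)\ge a_j+\langle g_j,y-p_j\rangle-O(d\theta)\ge f(y)-O(d\theta)\ge f(y)-1.$$

**Proof of (b).** We have $u_j(g)+\beta_j(g)\ge\langle g,p_j\rangle-a_j$. Write $B=B_j(y)$. By (L3) and Lemma 15(b),
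$$\begin{aligned}c_j(y)&\le a_j+\langle g_j,y-p_j\rangle+\rho\,|y-p_j|_j\\&\le f(y)-B+2r+\rho(8d^2+3dB)\\&\le f(y)+1-\tfrac34B.\end{aligned}$$

**Proof of (c).** We first bound the derivatives of $u_j$ on $G_j$. If entry $i$ is active in $u_j(g)$, then $\phi_i(g)>\phi_j(g)-r$. Since $\Delta<\rho$, inequality (8) gives
$$-r\le-\tfrac12B_j(p_i)+\tfrac12+O\big((d\theta)^{3/2}\big).$$
So $B_j(p_i)\le2$. By Lemma 16, all active entries are near $x_j$, and there are at most $e^m$ of them.

For such $i$, consider $g\mapsto\phi_i(g)-\langle g,x_j\rangle$, with derivatives measured in the norm $|\cdot|_j^*$. Its first derivative is $O(d^2)$, its second and third derivatives are $O(\theta)$, and its Hessian is at least $\Omega(\theta/d^3)$. By Lemma 5, throughout $G_j$,
$$|\nabla u_j(g)-x_j|_j=O(d^2),\qquad \nabla^2u_j(g)[v,v]\ge\Omega(\theta/d^3)\,(|v|_j^*)^2, \tag{9}$$
and the second and third derivatives of $u_j$ are at most $d^{O(1)}$.

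Now let $g$ be the maximizer in (4), and let $\tau=(|g-g_j|_j^*/\rho)^2$. Optimality gives $\nabla\beta_j(g)=y-\nabla u_j(g)$. Taking $|\cdot|_j$-norms,
$$\frac{2\sqrt\tau\,\beta'(\tau)}{\rho}\le|y-x_j|_j+O(d^2). \tag{10}$$
If $B_j(y)\le3$, the right side is $O(d^2)=O(1/\rho)$. Since $\beta'(\tau)\to\infty$ as $\tau\to1$, we get $1-\tau=\Omega(1)$. The first three derivatives of $\beta_j$ at $g$ are then at most $d^{O(1)}$.

Let $Q=\nabla^2(u_j+\beta_j)(g)$. In the norm $|\cdot|_j^*$, this form lies between $d^{-O(1)}$ and $d^{O(1)}$. Differentiating the optimality condition gives
$$\begin{gathered}\nabla c_j(y)=g,\qquad \nabla^2c_j(y)=Q^{-1},\\ \nabla^3c_j(y)[h,h,h]=-\nabla^3(u_j+\beta_j)(g)[Q^{-1}h,Q^{-1}h,Q^{-1}h].\end{gathered} \tag{11}$$
Together with $|g|_j^*\le3d+1$, this proves the claimed bounds in the norm $|\cdot|_j$. By Lemma 16(a), that norm agrees with $|\cdot|_y$ within a factor $200$. ∎

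### C.4 Proof of Lemma 10

Let $j>1$, and let $\mu(y)$ be the soft maximum in the definition of $\pi_j$. If some $|y-x_i|_i\le2r$, then $\mu(y)\ge-4$. If all $|y-x_i|_i\ge4r$, then $\mu(y)<-15$. This gives the two stated values.

If $\mu(y)<-15$, then $\pi_j$ vanishes near $y$. Otherwise every active entry exceeds $-16$, so it satisfies $|y-x_i|_i<4r$. By Lemma 16, these landmarks are near $y$, and there are at most $e^m$ of them. Their entries are tame at $y$, because $1/r=d^{O(1)}$. Lemma 5(c) and the chain rule show that $\pi_j$ is tame at $y$. ∎

### C.5 Proof of Lemma 12

Here "poly" denotes a polynomial in $d$, $n$, $\ln R$ and $\bar L$. The function $\Phi_n$ depends only on the stored rational landmark data, which have polynomial length. In particular, $\|A_j\|$, $\|A_j^{-1}\|$ and $|x-x_j|_j$ are at most $2^{\rm poly}$ for all $j\le n$.

A soft maximum can be evaluated by bisection in (1), and its derivatives by the formulas of Appendix A. Those formulas bound its first three derivatives by a polynomial in $m$, $1/w$ and the number of entries.

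Fix $j\le n$. Inequality (10) holds for every $y$, and it shows that the maximizer in (4) at $y=x$ has $1-\tau\ge2^{-\rm poly}$. Restrict the maximization to a concentric ellipsoid inside $G_j$ that contains this maximizer and on which $1-\tau\ge2^{-\rm poly}$. There the function $u_j+\beta_j$ is $2^{-\rm poly}$-strongly convex by (9), and its first three derivatives are at most $2^{\rm poly}$. Lemma 4 therefore finds the maximizer to any polynomial number of bits.

Equations (4) and (11) then give $c_j(x)$, $\nabla c_j(x)$ and $\nabla^2c_j(x)$ to any polynomial number of bits. The penalties and the outer soft maximum in (5) are evaluated directly. These steps amplify errors by at most $2^{\rm poly}$, so polynomial working precision yields the output to within $2^{-L}$. ∎
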